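# Ground States and Greedy Colourings in Neighbourhoods with Many Colours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the colour diversity problem, each node of a graph receives one of $Q$ colours, and as few colours as possible should be missing from the neighbourhoods. Wong and Saad studied it through a quadratic cost function. We ask how much diversity this substitution loses when no complete colouring exists. We answer the question for random $c$-regular graphs as $Q\to\infty$, with $\alpha=c/Q$ bounded away from $0$ and $\infty$. The least unsatisfied fraction, the unsatisfied fraction of every quadratic ground state, and the least value reachable by a local algorithm all have the form $e^{-\alpha}[1-(\kappa+o(1))\sqrt{\ln Q/Q}]$. We determine the three constants, which at $\alpha=1$ are approximately $1.199$, $1$ and $1.108$. The local optimum is attained by a randomised greedy rule. For $\alpha\ge1$ and large $Q$, this rule therefore leaves fewer colours missing than exact minimisation of the quadratic cost.

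## 1. Introduction

Statistical physics approaches an optimisation problem by choosing an energy and studying its ground states. Several energies can usually encode the same constraints. They agree when the constraints can all be met, but otherwise they may favour different compromises.

The colour diversity problem is an example. Colours represent the segments of a file stored on a network, and each node should find every segment at itself or at a neighbour. Bounkong, van Mourik and Saad [1] studied algorithms for this task. Wong and Saad [2] developed its tree approximation and estimated the threshold for complete colouring with four colours. Pelizzola, Pretti and van Mourik [3] computed such thresholds by belief propagation.

The energy in [2] is the sum of the squared colour counts in each neighbourhood. One measure of performance is the *unsatisfied fraction*, the average fraction of colours missing from a neighbourhood. Wong and Saad consider minimising this fraction directly, but prefer the quadratic cost because it also evens out the counts. For their connectivities, its ground states are complete colourings whenever such colourings exist. What these ground states achieve otherwise does not seem to have been asked.

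For many colours this is the relevant case. A complete colouring is a partition into dominating sets. Every $c$-regular graph has one with $(1-o(1))c/\ln c$ colours [4], and random regular graphs do no better [5]. When $c$ is proportional to $Q$, a random colouring misses a fraction close to $e^{-c/Q}$, and greedy methods match this value [6]. We know of no earlier determination of the best possible improvement.

In this paper we find that improvement asymptotically. For every convex cost with bounded second differences, we show that the ground state energy obeys the formula of the random energy model [7]. This also determines the unsatisfaction of the quadratic ground states. We then find the best performance of local algorithms.

The closest earlier results concern pair interactions. They include the physical theory of the Potts glass with many states [8], and rigorous results on maximum $Q$-cuts [9, 10]. They do not cover costs on whole neighbourhoods with $c$ proportional to $Q$. We use a second moment over overlap matrices, as in [11], together with Frieze's idea of amplifying a weak second moment bound by concentration [12]. The bound for local algorithms uses the resampling idea of [13, 14] and the branching idea of Huang and Sellke [15]. Its value has the same form as the algorithmic threshold of the continuous random energy model [16].

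Section 2 introduces the model and states the results. Section 3 treats ground states and section 4 treats local algorithms. A conclusion follows, and two technical steps are proved in the appendices.

## 2. The Model

### 2.1 The cost function

Let $G$ be a uniformly random simple $c$-regular graph on $N$ nodes. For a colouring $\sigma$, let $n_{vq}$ count the nodes of colour $q$ among $v$ and its neighbours. Given $f:\{0,1,\dots\}\to\mathbb R$, put
$$E_f(\sigma)=\frac1N\sum_v\sum_{q=1}^Q f(n_{vq}).$$
The choice $\phi(k)=k^2$ gives the cost of [2]. The choice $\psi(k)=\delta_{k,0}$ gives $Qf_{\rm unsat}$, where $f_{\rm unsat}$ is the unsatisfied fraction.

Write $\Delta f(k)=f(k+1)-f(k)$. We call $f$ *admissible* if $\Delta^2f$ is nonnegative, bounded and not identically zero. Both $\phi$ and $\psi$ are admissible.

Throughout, $\alpha=c/Q$ lies in a fixed compact subinterval of $(0,\infty)$. This covers both ends, $c=Q-1$ and $c=Q$, of the range studied in [2]. We let $N\to\infty$ first. "With high probability" refers to this limit, and $o(1)$ to the subsequent limit $Q\to\infty$. The constant $K$ depends only on the cost and the interval, and may change between occurrences.

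Let $X$ be Poisson with mean $\alpha$. We remove the affine part of $f$ by setting
$$\hat f(k)=f(k)-\mathbb Ef(X)-(k-\alpha)\,\mathbb E\Delta f(X).$$
Define $\langle f,g\rangle=\mathbb E\hat f(X)\hat g(X)$ and $\|f\|=\langle f,f\rangle^{1/2}$.

### 2.2 Main results

**Theorem 1.** *Let $f$ be admissible. The following hold with high probability.*

*(a) The ground state energy is*
$$\min_\sigma E_f(\sigma)=Q\,\mathbb Ef(X)-(\|f\|+o(1))\sqrt{2Q\ln Q}.$$

*(b) If $f+\gamma g$ is admissible for all sufficiently small $|\gamma|$, then every minimiser $\sigma$ of $E_f$ satisfies*
$$E_g(\sigma)=Q\,\mathbb Eg(X)-\left(\frac{\langle f,g\rangle}{\|f\|}+o(1)\right)\sqrt{2Q\ln Q}.$$

Say that an unsatisfied fraction has *gain* $\kappa$ if it equals
$$e^{-\alpha}\left[1-(\kappa+o(1))\sqrt{\ln Q/Q}\right].$$
A uniformly random colouring has gain zero. Since $\hat\phi(k)=(k-\alpha)^2-k$, direct calculation gives
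$$\|\phi\|^2=2\alpha^2,\qquad\langle\phi,\psi\rangle=\alpha^2e^{-\alpha},\qquad\|\psi\|^2=e^{-2\alpha}(e^\alpha-1-\alpha).$$

**Corollary 2.** *With high probability, the least unsatisfied fraction on $G$ has gain $\kappa_{\rm opt}=\sqrt{2(e^\alpha-1-\alpha)}$, whereas every ground state of the quadratic cost has gain $\kappa_{\rm quad}=\alpha$.*

In a *local algorithm*, the nodes receive independent random seeds. The colour of a node is a fixed function of the isomorphism class of the seeded ball around it. The radius may depend on $Q$ and $c$, but not on $N$.

Our *greedy rule* visits the nodes in a uniformly random order. When $v$ is visited, let $h_v(q)$ be the number of its neighbours that do not yet have a neighbour of colour $q$. Node $v$ takes colour $q$ with probability proportional to $\exp(Q^{-1/3}h_v(q))$. Define
$$I(a)=\int_0^a\sqrt{e^x-1}\,dx,\qquad\kappa_{\rm loc}=\sqrt{2/\alpha}\;I(\alpha).$$

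**Theorem 3.** *(a) The expected unsatisfied fraction of the greedy rule has gain $\kappa_{\rm loc}$ on $G$. The same holds on every $c$-regular graph whose girth is large enough in terms of $Q$. The rule can be approximated arbitrarily well by local algorithms.*

*(b) The expected unsatisfied fraction of any local algorithm on $G$ is at least $e^{-\alpha}[1-(\kappa_{\rm loc}+o(1))\sqrt{\ln Q/Q}]$. The $o(1)$ does not depend on the algorithm or its radius.*

At $\alpha=1$ the gains are as follows.

| Colouring | Gain |
|---|---|
| Ground state of the quadratic cost | $1$ |
| Greedy rule, or best local algorithm | $2\sqrt2\,(\sqrt{e-1}-\arctan\sqrt{e-1})\approx1.108$ |
| Optimum | $\sqrt{2(e-2)}\approx1.199$ |

The ratio $\kappa_{\rm loc}/\kappa_{\rm quad}=\sqrt2\int_0^1\sqrt{(e^{\alpha t}-1)/\alpha}\,dt$ increases with $\alpha$, so it exceeds one for all $\alpha\ge1$. The Cauchy–Schwarz inequality gives $\kappa_{\rm loc}<\kappa_{\rm opt}$ for every $\alpha$.

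### 2.3 A counting bound

We generate $G$ by pairing $cN$ half-edges uniformly at random. For fixed $c$, the result is simple with probability bounded away from zero, so statements that hold with high probability carry over [17]. The following lemma is a version of the star–edge entropy inequality [18].

**Lemma 4.** *Fix $c$, a finite set of labels of which one is called blank, and a real function $F$ of $c$ labels. For a labelling of $G$, let $B$ be the set of non-blank nodes and $H$ the entropy of the empirical distribution of labels. Let $p$ be the distribution of the label at the far end of a random half-edge belonging to a node outside $B$. Let $F_v$ be the value of $F$ on the neighbours of $v$. With high probability, every labelling satisfies*
$$\frac1N\sum_{v\notin B}F_v\le H+\max\{0,\ln\mathbb E_pe^F\}+N^{-1/2},$$
*where $\mathbb E_p$ averages over $c$ independent labels with law $p$.*

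*Proof.* Fix a labelling and condition on $p$. By symmetry, the labels at the far ends of these half-edges form a uniformly random string with frequencies $p$. This is an independent string conditioned on an event of probability at least $1/{\rm poly}(N)$. Hence
$$\exp\Big(\sum_{v\notin B}F_v-(N-|B|)\ln\mathbb E_pe^F\Big)$$
has expectation at most ${\rm poly}(N)$. The sum of $e^{-NH}$ over all labellings is also at most ${\rm poly}(N)$. Apply Markov's inequality to the sum over labellings of the product of these two quantities. ∎

## 3. Ground States

Since $\sum_qn_{vq}=\alpha Q+1$, we have $E_f=Q\,\mathbb Ef(X)+E_{\hat f}+O(1)$. In proving Theorem 1(a) we may therefore assume $f=\hat f$ and $\|f\|=1$. Put
$$\theta=\sqrt{2\ln Q/Q}.$$
We must show that $\min E_f=-(1+o(1))\theta Q$.

The function $\Delta f$ is nondecreasing and nonconstant, with Poisson mean zero and bounded increments. Consequently $f(k)\to\infty$, and
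$$f\ge-K,\qquad\Delta f\ge-K,\qquad(\Delta f)^2\le K(f+K).\tag{1}$$
The last bound holds because a large slope $D$ is preceded by at least $D/K$ slopes exceeding $D/2$.

Let $k_{vq}$ count the neighbours of $v$ with colour $q$, excluding $v$ itself, and put $W=\sum_{v,q}f(k_{vq})$. By (1) and Cauchy–Schwarz,
$$-K\le E_f-W/N=\frac1N\sum_v\Delta f(k_{v\sigma(v)})\le\sqrt{K(W/N+KQ)}.$$
As $\sqrt Q=o(\theta Q)$, it suffices to prove that $\min W=-(1+o(1))\theta QN$.

### 3.1 The lower bound

We claim that, for $Y\sim{\rm Bin}(c,p)$ and uniformly in $p$,
$$\mathbb Ee^{-\theta f(Y)}\le1+(1+o(1))\theta^2/2.\tag{2}$$
Let $m(b)$ be the mean of $f$ under the Poisson law of mean $b$. Then $m''>0$ and $m(\alpha)=m'(\alpha)=0$. Fix a small $\eta>0$.

If $|cp-\alpha|\le\eta$, then $\mathbb Ef(Y)\ge m(cp)-O(1/c)\ge-O(1/c)$, and $\mathbb Ef(Y)^2\le1+O(\eta)+o(1)$. Apply the inequality $e^{-y}\le1-y+e^{K\theta}y^2/2$, valid for $y\ge-K\theta$, and note that $\theta/c=o(\theta^2)$.

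If $|cp-\alpha|>\eta$, there is a constant $R$ for which $\mathbb E\min\{f(Y),R\}$ is bounded below by a positive constant. This follows from Poisson approximation for bounded $cp$, and from $f(k)\to\infty$ for large $cp$. The left side of (2) is then at most one for large $Q$. Letting $\eta\to0$ proves the claim.

Apply Lemma 4 to each colour class, with $F$ equal to $-\theta f$ evaluated at the number of neighbours in the class. The binary entropies of the $Q$ classes sum to at most $\ln Q+1$. The omitted terms, with $v$ in the class itself, contribute at least $-KN$ to $W$. Thus, with high probability, every colouring satisfies
$$-\theta W/N\le\ln Q+1+(1+o(1))Q\theta^2/2+K\theta=(1+o(1))Q\theta^2.$$
This is the required lower bound.

### 3.2 Fluctuations on a Poisson graph

For the upper bound we first use a Poisson graph. Each unordered pair $\{u,v\}$, including $u=v$, carries an independent Poisson number of edges with mean $c/N$. Loops are counted once. We assume that $Q$ divides $N$, and use only *balanced* colourings, whose classes have size $N/Q$. Each $k_{vq}$ is then Poisson with mean $\alpha$.

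Replace $f$ beyond $\lceil\ln Q\rceil$ by its affine continuation, then centre and normalise it again. The resulting function $g$ satisfies
$$g=\hat g,\qquad\|g\|=1,\qquad|\Delta g|\le K\ln Q.$$
The Poisson tail beyond $\ln Q$ is smaller than any power of $Q$. Hence, for large $Q$, the difference $|f-g|$ is bounded by an increasing function whose mean under the Poisson law of mean $2\alpha$ is at most $1/Q$.

Put $U_q(\sigma)=\sum_vg(k_{vq})$. Two balanced colourings $\sigma,\tau$ have the doubly stochastic overlap matrix
$$s_{qr}=Q\,|\sigma^{-1}(q)\cap\tau^{-1}(r)|/N.$$

**Lemma 5.** *There is a function $\zeta$ with $0\le\zeta(s)\le s^2$ such that, uniformly over balanced $\sigma,\tau$ and $\lambda,\lambda'\in[-2,2]^Q$,*
$$\ln\mathbb E\exp\Big(\theta\sum_q[\lambda_qU_q(\sigma)+\lambda'_qU_q(\tau)]\Big)
=\frac{N\theta^2}2\Big[\sum_q(\lambda_q^2+\lambda_q'^2)+2\sum_{q,r}\lambda_q\lambda'_r\zeta(s_{qr})\Big]+o(N\ln Q).$$

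The proof is in Appendix A.

### 3.3 The second moment

Fix a small $\delta>0$. Call a balanced colouring *good* if
$$\sum_q|U_q+N\theta|\le\delta\theta QN,\qquad\sum_{v,q}|f-g|(k_{vq})\le4N.\tag{3}$$
The first condition asks the colours to share the improvement equally. This prevents two colourings from placing all their improvement on classes that they have in common. Let $Z$ be the number of good colourings.

*First moment.* Fix $\sigma$, and let $\mathbb P^*$ be the law of the graph tilted by $\exp(-\theta\sum_qU_q)$. By Lemma 5, its normalising constant is $Q^{(1+o(1))N}$. For any signs $\epsilon_q$, the same lemma gives
$$\mathbb E^*\exp\Big(\delta\theta\sum_q\epsilon_q(U_q+N\theta)\Big)=Q^{(\delta^2+o(1))N}.$$
By Markov's inequality, the first condition in (3) fails with $\mathbb P^*$-probability at most $2^QQ^{-(\delta^2-o(1))N}$.

Adding an edge multiplies the tilt by at most $e^{K\theta\ln Q}\le2$. Revealing the edge multiplicities one at a time therefore shows that $\mathbb P^*$ is stochastically dominated by the Poisson graph of doubled intensity. So the second condition fails with probability at most $1/4$, and $\mathbb P^*(\sigma\text{ is good})\ge1/2$.

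Undoing the tilt gives $\mathbb P(\sigma\text{ is good})\ge Q^{-(1+2\delta+o(1))N}$. Hence
$$\mathbb EZ\ge Q^{-(2\delta+o(1))N}.\tag{4}$$

*Second moment.* For an overlap matrix $s$, put $y_q=\sum_rs_{qr}^2$ and $y'_r=\sum_qs_{qr}^2$. Use Lemma 5 with
$$\lambda_q=-\frac1{1+y_q},\qquad\lambda'_r=-\frac1{1+y'_r}.$$
Markov's inequality and $2\lambda_q\lambda'_r\le\lambda_q^2+\lambda_r'^2$ give
$$\frac{\ln\mathbb P(\sigma,\tau\text{ are good})}{N\ln Q}\le-\frac1Q\sum_q\Big(\frac1{1+y_q}+\frac1{1+y'_q}\Big)+4\delta+o(1).\tag{5}$$

Let $m_q$ be the sum of the entries exceeding $\delta$ in row $q$, and define $m'_q$ similarly for columns. There are at most $1/\delta$ such entries in a row, so the entropy of row $q$ is at most $(1-m_q)\ln Q+\ln(2/\delta)$. Average the row and column expressions for the entropy of $s/Q$. The number of pairs with overlap $s$ is then at most
$$\exp\Big\{N\ln Q\Big[\frac1Q\sum_q\Big(2-\frac{m_q+m'_q}2\Big)+o(1)\Big]\Big\}.\tag{6}$$
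Moreover $y_q\le m_q^2+\delta$, so
$$\frac1{1+y_q}\ge\frac1{1+m_q^2}-\delta\ge1-\frac{m_q}2-\delta,$$
and likewise for columns. There are only polynomially many overlap matrices. Thus (5) and (6) yield $\mathbb EZ^2\le Q^{(6\delta+o(1))N}$. Together with (4), this gives
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge Q^{-(10\delta+o(1))N}.\tag{7}$$

### 3.4 From rare graphs to typical graphs

Let $Y$ be the smaller of $NQ$ and the minimum of $W$ over balanced colourings. Let $D_eY$ be its change when an edge $e=\{u,v\}$ is added. By (1), $D_eY\ge-K$.

If $Y=NQ$, then $D_eY\le0$. Otherwise an optimal colouring $\sigma$ gives
$$D_eY\le|\Delta f(k_{u\sigma(v)})|+|\Delta f(k_{v\sigma(u)})|.$$
In both cases, (1) and balance imply $\frac cN\sum_e(D_eY)^2\le KNQ$. Inequality (A2) of Appendix A therefore gives ${\rm Var}\,Y\le KNQ$ and
$$\mathbb P(Y\le\mathbb EY-x)\le e^{-x^2/(KNQ)}\qquad(0\le x\le NQ).$$

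If a good colouring exists, then $Y\le-(1-\delta)\theta QN+4N$. Comparison with (7) forces
$$\mathbb EY\le-(1-K\sqrt\delta-o(1))\theta QN.$$
Since $\delta$ is arbitrary, the Poisson graph has, with high probability, a balanced colouring with $W\le-(1-o(1))\theta QN$. Appendix B transfers this bound to $G$ at a cost of $O(N\sqrt Q)$. This proves Theorem 1(a).

### 3.5 Other costs at a ground state

Let $\sigma$ minimise $E_f$. Apply Theorem 1(a) to $f$ and to $f+\gamma g$, and subtract. This gives
$$\gamma\,[E_g(\sigma)-Q\,\mathbb Eg(X)]\ge-\big(\|f+\gamma g\|-\|f\|+o(1)\big)\sqrt{2Q\ln Q}.$$
Now $\|f+\gamma g\|-\|f\|=\gamma\langle f,g\rangle/\|f\|+O(\gamma^2)$. Letting $\gamma\to0$ from either side proves Theorem 1(b). Corollary 2 follows because $\phi+\gamma\psi$ is admissible for $|\gamma|<2$.

## 4. Local Algorithms

Counting a node's own colour changes $f_{\rm unsat}$ by at most $1/Q$, so we ignore it in this section. The performance of a local algorithm on $G$ converges to its performance on the infinite $c$-regular tree. We work on that tree.

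### 4.1 The greedy rule

Give the nodes independent uniform visiting times $t_v\in[0,1]$. A colour can depend on another node only along a chain of steps of length two with decreasing times. Such a chain of $r$ steps exists with probability at most $c^{2r}/r!$. The rule is therefore well defined on the tree and is approximated by local algorithms. Its performance on $G$, and on graphs of large girth, converges to that on the tree.

Let $u(t)$ be the probability that a given colour is missing from the neighbours of a given node at time $t$. Counting first appearances gives
$$-Qu'(t)=\mathbb E[h_v(\sigma(v))\mid t_v=t].\tag{8}$$
Condition on $t_v=t$. Then $h_v=\sum_{w\sim v}Y_w$, where $Y_w\in\{0,1\}^Q$ indicates the colours missing around $w$. As $v$ is still uncoloured, $Y_w$ depends only on the branch beyond $w$. These vectors are independent and identically distributed, and their coordinates are exchangeable.

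*The mean.* Put $\tilde u(t)=\mathbb EY_w(1)$. Consider the unconditioned event that colour 1 is missing around $w$ at time $t$. Its indicator has covariance $(1-t)(\tilde u-u)$ with each of the $c$ independent indicators $\mathbf 1\{t_x>t\}$, $x\sim w$. Bessel's inequality gives
$$|\tilde u(t)-u(t)|\le[c(1-t)]^{-1/2}.\tag{9}$$

*The variance.* Put $\gamma=Q^{-1/3}$, and reveal the colours of the other neighbours of $w$ in order of time. The score of such a neighbour $x$ has two parts. One comes from $w$ and has entries in $\{0,1\}$. The other comes from the descendants of $x$, is exchangeable in the colours, and is independent of the colours revealed so far. Hence $x$ takes each colour with conditional probability $e^{O(\gamma)}/Q$.

It follows that one given colour is missing with probability $e^{-\alpha t}+o(1)$, and two given colours are both missing with probability $e^{-2\alpha t}+o(1)$. Therefore
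$$b(t):=\tfrac12\mathbb E\,(Y_w(1)-Y_w(2))^2=e^{-\alpha t}(1-e^{-\alpha t})+o(1).$$

*The maximum.* The function $\Phi(h)=\gamma^{-1}\ln\sum_qe^{\gamma h(q)}$ is within $\gamma^{-1}\ln Q$ of both $\max_qh(q)$ and the mean score of the chosen colour. Its third derivative in a direction $y$ is at most $K\gamma^2\|y\|_\infty^3$ in absolute value.

As in [19], replace the $Y_w$ one at a time by Gaussian vectors with the same mean and covariance. Taylor's formula bounds the total change in $\mathbb E\Phi$ by $Kc\gamma^2(\ln Q)^{3/2}=o(\sqrt Q)$. The resulting Gaussian sum is exchangeable, so its coordinate differences are distributed as those of independent Gaussians of variance $cb(t)$. Its expected maximum is thus
$$c\tilde u(t)+(1+o(1))\sqrt{2cb(t)\ln Q}.$$

Substituting in (8) and using (9), we obtain
$$u'=-\alpha u-\sqrt{\frac{2\alpha\ln Q}Q}\Big(\sqrt{e^{-\alpha t}(1-e^{-\alpha t})}+o(1)\Big)+O\big([Q(1-t)]^{-1/2}\big),$$
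uniformly in $t$. Integration from $u(0)=1$ gives
$$u(1)=e^{-\alpha}\Big[1-\sqrt{\frac{2\alpha\ln Q}Q}\Big(\int_0^1\sqrt{e^{\alpha t}-1}\,dt+o(1)\Big)\Big].$$
This proves Theorem 3(a).

### 4.2 An inequality for local weights

A *local weight* assigns a number $w_v\in[0,1]$ to each node by a local algorithm. Define
$$|w|=c\,\mathbb Ew_v,\qquad(w,w')=c\,\mathbb Ew_vw'_v,\qquad\Pi(w)=e^{|w|}\,\mathbb E\prod_{u\sim v}(1-w_u).$$
Put $\xi(x)=e^x-1-x$ and $\varepsilon=\sqrt{2\ln c/c}$.

**Lemma 6.** *Let $w^1,\dots,w^m$ be local weights built from a common family of seeds, with $c\,\mathbb P(w_v^j\ne0\text{ for some }j)\le s$. For real $\lambda_1,\dots,\lambda_m$, put $V=\sum_{i,j}\lambda_i\lambda_j\,\xi((w^i,w^j))$. Then*
$$\Big|\sum_j\lambda_j(\Pi(w^j)-1)\Big|\le\varepsilon\big(\sqrt{sV}+o(1)\big).$$
*The $o(1)$ is uniform when $m$, $s$ and the $\lambda_j$ are bounded.*

*Proof.* Round the weights to a fixed fine grid containing 0 and 1, independently and without bias. This preserves $|w^j|$ and $\Pi(w^j)$, does not enlarge the supports, and changes $V$ arbitrarily little. We may thus regard $(w_v^j)_j$ as a label from a fixed finite set, with the zero vector blank. Its entropy is at most $s\varepsilon^2/2+O(1/c)$.

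Run the algorithm on $G$. Its empirical local statistics converge in probability to those on the tree. By Friedman's theorem [20], with high probability all nontrivial adjacency eigenvalues of $G$ have modulus at most $3\sqrt c$. The non-blank set $B$ therefore spans $O(N/\sqrt c)$ edges. For each non-blank label, $c$ times its frequency under the law $p$ of Lemma 4 is consequently within $O(c^{-1/2})$ of $c$ times its probability on the tree.

Take
$$F_v=\sum_j\lambda_j\Big[e^{|w^j|}\prod_{u\sim v}(1-w^j_u)-1+\sum_{u\sim v}w^j_u-|w^j|\Big].$$
Its average over all nodes converges to the sum we wish to bound. Also, $|F_v|$ is at most a constant times one plus the number of neighbours in $B$. So the nodes of $B$ contribute only $O(c^{-1/2})=o(\varepsilon)$ to that average.

Under independent labels with law $p$, the function $F$ has mean $O(c^{-1/2})$ and bounded exponential moments. The label counts are asymptotically independent Poisson variables. For such counts, brackets $i$ and $j$ have covariance $e^{(w^i,w^j)}-1-(w^i,w^j)$. Hence, for fixed $\vartheta>0$,
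$$\ln\mathbb E_pe^{\pm\vartheta\varepsilon F}=\varepsilon^2(\vartheta^2V/2+o(1)).$$
Lemma 4 now bounds the required sum by $\varepsilon(s/2\vartheta+\vartheta V/2+o(1))$. Optimise over $\vartheta$. ∎

### 4.3 Optimality of the greedy rule

Fix $A$. Let $S$ be a set produced by a local algorithm, with $a=c\,\mathbb P(v\in S)\le A$. We show that, uniformly in the algorithm,
$$\Pi(\mathbf 1_S)\ge1-\varepsilon(I(a)+o(1)).\tag{10}$$
We reveal the seeds gradually, and apply Lemma 6 to many continuations of each stage.

*The stages.* Give each node an extra independent uniform mark. At time $\rho$, reveal all the marks, and the seeds of the nodes whose marks are at most $\rho$. Let $p_v(\rho)$ be the conditional probability that $v\in S$. This is a local weight, and a martingale running from $a/c$ to $\mathbf 1_S(v)$.

The quantity $c\,\mathbb Ep_v(\rho)^2$ is continuous in $\rho$, because the radius is finite. Fix large integers $L$ and $M$. Choose times $0=\rho_0\le\dots\le\rho_L=1$ between which this quantity increases by at most $A/L$, and write $p_\ell=p(\rho_\ell)$.

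Summing over dyadic $\delta$ gives $\sum_\delta\delta^{-1}p^2\mathbf 1\{p<\delta\}\le2p$. Among the first $LM^2$ dyadic numbers below $1/L$, there is therefore a $\delta$ with
$$c\,\mathbb E[p_\ell^2;\,p_\ell<\delta]\le2A\delta/M^2\qquad\text{for all }\ell<L.\tag{11}$$
Put $m=M/\delta$, which is bounded in terms of $L$ and $M$.

Let $B_\ell$ be the set of nodes at which $\max_{j\le\ell}p_j\ge\delta$. Doob's inequality gives $c\,\mathbb P(v\in B_\ell)\le A/\delta$. Put
$$w_\ell=p_\ell\mathbf 1_{B_\ell},\qquad\mu_\ell=|w_\ell|=c\,\mathbb P(v\in S\cap B_\ell).$$
For large $c$ we have $w_0=0$ and $w_L=\mathbf 1_S$, and $\mu_\ell$ increases from $0$ to $a$.

*One stage.* Fix $\ell\ge1$, and put $\nu=\mu_\ell-\mu_{\ell-1}$. Split $w_\ell=x+z$, where
$$x=p_\ell\mathbf 1_{B_{\ell-1}},\qquad z=p_\ell\mathbf 1_{B_\ell\setminus B_{\ell-1}}.$$
Then $(x,x)\le|x|=\mu_{\ell-1}$ and $|z|=\nu$. Orthogonality of martingale increments outside $B_{\ell-1}$ gives $(z,z)\le A/L+A\delta\le2A/L$.

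Put $d=\lfloor\nu\sqrt L\rfloor+1$. Replace $z_v$ by $y_v={\rm Bin}(d,z_v)/d$, independently at different nodes. Then $\Pi(x+y)=\Pi(w_\ell)$ and $c\,\mathbb P(y_v\ne0)\le d\nu$. Moreover,
$$d\,(y,y)=\nu+(d-1)(z,z)\le\nu\,(1+2A/\sqrt L).\tag{12}$$
In particular, $(y,y)=O(L^{-1/2})$.

Take $m$ copies $(x^j,y^j)$, conditionally independent given the information at time $\rho_{\ell-1}$. For $i\ne j$,
$$(x^i,x^j)=(x^i,w_{\ell-1})=(w_{\ell-1},w_{\ell-1}),\qquad(y^i,y^j)\le2A\delta/M^2,$$
where the inequality follows from (11). Every $x^i$ has support disjoint from that of every $y^j$.

First apply Lemma 6 to $m^{-1}\sum_j\Pi(x^j)-\Pi(w_{\ell-1})$. Here $s=A/\delta$ and $V\le\xi(A)/m$, so
$$|\Pi(x)-\Pi(w_{\ell-1})|\le\varepsilon\big(O(M^{-1/2})+o(1)\big).\tag{13}$$
Next apply it to $m^{-1}\sum_j[\Pi(x^j+y^j)-\Pi(x^j)]$. We may take $s=m(A/M+d\nu)$, and
$$V=\frac1{m^2}\sum_{i,j}\Big[\xi\big((x^i,x^j)+(y^i,y^j)\big)-\xi\big((x^i,x^j)\big)\Big]\le\frac1m\Big[(y,y)\,\xi'\big(\mu_{\ell-1}+(y,y)\big)+\frac{2Ae^A}M\Big].$$
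Together with (12) and (13), this yields
$$\frac{\Pi(w_{\ell-1})-\Pi(w_\ell)}\varepsilon\le\nu\sqrt{\big(1+O(L^{-1/2})\big)\,\xi'\big(\mu_{\ell-1}+O(L^{-1/2})\big)}+O_L(M^{-1/2})+o(1).$$

Sum over $\ell$. Since $\xi'(x)=e^x-1$ is increasing, the main terms form a lower Riemann sum. Letting $c\to\infty$, then $M\to\infty$, and finally $L\to\infty$ proves (10).

*Summing over colours.* Choose $A\ge\alpha+1$. For a local colouring, let $a_q$ be $c$ times the density of colour $q$. Let $u_q$ be the probability that $q$ is missing around a node. If $a_q\le A$, then (10) gives
$$u_q\ge e^{-a_q}(1-\varepsilon I(a_q))-o(\varepsilon).$$
On $[0,A]$, the function $e^{-a}$ is strongly convex and $e^{-a}I(a)$ is Lipschitz. Hence
$$u_q\ge e^{-\alpha}(1+\alpha-a_q)-\varepsilon e^{-\alpha}I(\alpha)-o(\varepsilon).$$
This is trivially true also when $a_q>A$. The $a_q$ average to $\alpha$, and $\varepsilon\sim\sqrt{2/\alpha}\sqrt{\ln Q/Q}$. Averaging over $q$ proves Theorem 3(b).

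## 5. Conclusion

For many colours and connectivity proportional to $Q$, the choice of cost function affects the leading improvement over a random colouring. The quadratic ground states obtain the fraction $\langle\phi,\psi\rangle/(\|\phi\|\|\psi\|)$ of the best possible gain. This is about $83\%$ at $c=Q$, and it tends to zero as $\alpha$ grows. At $c=Q$ the greedy rule obtains about $92\%$, and no local algorithm obtains more.

These statements are asymptotic in $Q$, and do not locate the four-colour transition of [2]. We also leave open whether a nonlocal polynomial-time algorithm can exceed $\kappa_{\rm loc}$.

## Appendix A. Proof of Lemma 5

Give the edges independent uniform arrival times in $[0,1]$. For a function $Y$ of the timed edges, let $D_{e,t}Y$ be its change when $e$ is added at time $t$. The martingale of conditional expectations of $Y$ has jumps $J_e(t)=\mathbb E[D_{e,t}Y\mid\mathcal F_{t-}]$ [21]. When these are bounded,
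$$\mathcal M(s)=\exp\Big\{s(Y-\mathbb EY)-\frac cN\sum_e\int_0^1(e^{sJ_e}-1-sJ_e)\,dt\Big\}\tag{A1}$$
has mean one. Suppose that $sD_{e,t}Y\le1$ and $\frac cN\sum_e(D_{e,t}Y)^2\le T$ always hold. Jensen's inequality and the bound $e^y-1-y\le y^2$ for $y\le1$ then give
$$\ln\mathbb Ee^{s(Y-\mathbb EY)}\le s^2T,\qquad{\rm Var}\,Y\le T.\tag{A2}$$

Now take $Y=\sum_q[\lambda_qU_q(\sigma)+\lambda'_qU_q(\tau)]$, which has mean zero. Its jump at $e=\{u,v\}$ is $O(\ln Q)$. The jump depends only on the current values of $k_{u\sigma(v)}$, $k_{v\sigma(u)}$, and the two corresponding counts for $\tau$. Put
$$\Gamma=\frac cN\sum_e\int_0^1J_e(t)^2\,dt.$$
Then $\mathbb E\Gamma={\rm Var}\,Y$ and $\Gamma\le KNQ\ln^2Q$. Since $\theta^3Q\ln^3Q\to0$, equation (A1) gives
$$e^{\theta Y}=\mathcal M(\theta)\,e^{\theta^2\Gamma/2+o(N)}.$$

An added edge changes at most four counts, each of which enters $N/Q$ of the jumps. It therefore changes $\Gamma$ by at most $K\ln^2Q$. By (A2),
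$$\mathbb P(|\Gamma-\mathbb E\Gamma|>NQ^{3/4})\le2\exp\big(-NQ^{1/2}/(K\ln^4Q)\big).$$
Also $\mathcal M(\theta)^2\le\mathcal M(2\theta)e^{KN\ln^3Q}$ and $\theta^2\Gamma\le KN\ln^3Q$. By Cauchy–Schwarz, the exceptional event contributes at most $e^{-N}$ to both $\mathbb E\mathcal M(\theta)$ and $\mathbb Ee^{\theta Y}$. Thus
$$\ln\mathbb Ee^{\theta Y}=\tfrac12\theta^2\,{\rm Var}\,Y+o(N\ln Q).$$

It remains to compute the variance. Expand $g$ in orthonormal Charlier polynomials, with coefficients $g_j$. Then $g_0=g_1=0$ and $\sum_jg_j^2=1$. If two Poisson variables of mean $\alpha$ share a Poisson summand of mean $s\alpha$, their images under $g$ have covariance
$$\zeta(s)=\sum_{j\ge2}g_j^2s^j\le s^2.$$
At a single node, different colours of one colouring have independent counts. Colour $q$ of $\sigma$ and colour $r$ of $\tau$ share the fraction $s_{qr}$. Counts at different nodes share at most the fraction $Q/N$, so together they contribute only $O_Q(1)$. This gives the stated formula. ∎

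## Appendix B. Transfer to the Regular Graph

We use a coupling in the spirit of [22]. The convention for loops affects a bounded expected number of edges, and divisibility by $Q$ affects fewer than $Q$ nodes. Both change $W$ by a vanishing fraction of $N$, and we ignore them.

Conditional on its degrees $d_v$, the Poisson graph is a uniform pairing. At each node, call $\min(c,d_v)$ randomly chosen half-edges *old*, discard the others, and add $(c-d_v)_+$ *new* half-edges. We construct $G$ on the old and new half-edges.

In either graph, the edges with two old ends form a matching that is uniform given its size. Sample the size for $G$ independently. Couple the two matchings so that the smaller is a uniformly random submatching of the larger, and complete $G$ uniformly. Call the half-edges of $G$ outside the common matching *free*.

With high probability, the free old half-edges and the new half-edges each number $\Theta(N\sqrt c)$, and $O(N\sqrt c)$ edges are deleted. The free old half-edges form a uniform subset of the old ones. So the numbers $r_v$ of free half-edges at the nodes satisfy $\sum_vr_v^2\le KNc$ with probability at least $9/10$.

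Condition on the Poisson graph, the common matching, the two sizes, and these bounds. Let $\sigma$ be the balanced colouring from section 3.4. The pairing of free half-edges is invariant under permutations within each of the two kinds. Hence a given pair is joined with probability at most $K/(N\sqrt c)$, and two given disjoint pairs with probability at most $K/(N^2c)$.

Let $A_{vq}$ count the added edges from $v$ to colour $q$, and put
$$a_{vq}=\frac{r_v}{N\sqrt c}\sum_{u:\sigma(u)=q}r_u.$$
Then $\mathbb EA_{vq}\le Ka_{vq}$ and $\mathbb EA_{vq}(A_{vq}-1)\le Ka_{vq}^2$. Balance and Cauchy–Schwarz give
$$\sum_{v,q}a_{vq}^2\le\frac{(\sum_vr_v^2)^2}{NcQ}\le KN.$$

By (1), the deletions raise $W$ by at most $KN\sqrt c$. By convexity, the additions raise it by at most
$$\sum_{v,q}\big(|\Delta f(k_{vq})|\,A_{vq}+KA_{vq}^2\big),$$
where $k_{vq}$ are the original counts. Since $\sum_{v,q}\Delta f(k_{vq})^2\le KNQ$ by (1), this nonnegative sum has expectation $O(N\sqrt Q)$.

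Thus, with probability bounded away from zero, $G$ has a colouring with $W\le-(1-o(1))\theta QN$. A switching of two edges changes $\min W$ by $O_Q(1)$. By the bounded-differences inequality for pairings [17], $\min W$ lies within $N^{2/3}$ of its mean with high probability. The bound therefore holds with high probability. ∎
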